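# The price of the martingale property in sequential prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor has the martingale property if its forecasts do not change, on average, when it is updated on labels drawn from its own predictions. Bayesian models have this property, and martingale posteriors are built on it. Trained in-context learners and many standard estimators violate it.

How much accuracy must be given up to enforce the property exactly? We show that any predictor with cumulative Kullback–Leibler risk $R$ on $N$ i.i.d. examples with $K$ possible labels can be converted, with polynomial overhead, into a martingale predictor with risk $R+O(\sqrt{R\Lambda\log N}+\Lambda\log N)$, where $\Lambda=\log(K(N+1))$. The additional term is optimal in the worst case. For supervised prediction we prove this for every $K$ and without computational assumptions. For density estimation, where Bayes' rule pays nothing, we prove it for polynomial-time predictors over large alphabets, assuming one-way functions.

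## 1 Introduction

### 1.1 Background

A *predictor* $q$ maps a sequence of examples $D=((x_1,y_1),\dots,(x_n,y_n))$ and an input $x$ to a distribution $q(\cdot\mid x,D)$ over labels. We call it a *martingale predictor* if

$$
\int q\big(\cdot\mid x',D\circ(x,y)\big)\,q(dy\mid x,D)=q(\cdot\mid x',D)\qquad\text{for all }D,x,x', \tag{1}
$$

where $\circ$ denotes concatenation. When there are no inputs, (1) says that the sequence generated by $q$ is conditionally identically distributed, or c.i.d. (Berti et al., 2004).

The posterior predictive of any prior on the law of $y$ given $x$ satisfies (1). Fong et al. (2023) take this property as the basis of an inference method: one imputes future observations from $q$, and (1) ensures that the forecasts converge without acquiring a bias. The law of the limit is the *martingale posterior*.

It would be attractive to apply this method to the most accurate predictors available, but these need not satisfy (1). Falck et al. (2024) observed violations in language models. Mittal et al. (2025) showed that transformer architectures designed for exchangeable data do not enforce the property, and called for new ones. Battiston and Cappello (2026) weakened the condition in order to admit more learning algorithms. Behind these works lies the following question.

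> **Q:** Can every efficient learning algorithm be replaced by an efficient martingale predictor, and how much accuracy is lost?

We measure accuracy by logarithmic loss. Let the examples be i.i.d. from $P$, write $D_{<i}$ for the first $i-1$ of them, and set

$$
\varepsilon_i(q;P)=\mathbb E\,\mathrm{KL}\big(P(\cdot\mid x_i)\,\big\|\,q(\cdot\mid x_i,D_{<i})\big),\qquad R_N(q;P)=\sum_{i=1}^N\varepsilon_i(q;P).
$$

For a prior $\Pi$ over distributions, let $R_N(q;\Pi)=\mathbb E_{P\sim\Pi}R_N(q;P)$. Up to a term that does not depend on $q$, this is the pretraining loss of an in-context learner.

The obvious ways to repair $q$ do not answer the question. Replacing it by a Bayesian model can make prediction intractable. Subtracting its expected change at each step can produce negative probabilities, and discards whatever was learned through that change. Averaging its future forecasts gives a martingale under labels generated by $q$, but not under labels generated by the averaged predictor.

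### 1.2 Summary of results

Fix a probability measure $u$ on the labels. Call $q$ *$K$-bounded* if $q(\cdot\mid x,D)\le Ku$ for all $x,D$. Every predictor on $K$ labels is $K$-bounded, with $u$ uniform. Throughout,

$$
\Lambda=\log\big(K(N+1)\big).
$$

**1. (Theorem 1) Every predictor can be made a martingale.** From any $K$-bounded $q$, used as a black box, we construct $\tilde q$ with three properties.

- **P1.** It is evaluated with polynomially many calls to $q$ and arithmetic operations.
- **P2.** It satisfies (1) exactly, on all data.
- **P3.** For all $P$ and $N$, with $R=R_N(q;P)$, its risk is at most $R+O(\sqrt{R\Lambda\log N}+\Lambda\log N)$.

Hence $R_N(\tilde q;P)\le(1+o(1))R$ as soon as $R\gg\Lambda\log N$.

**2. (Theorems 2 and 3) The additional term is necessary.** Fix a small $\zeta>0$. For every order of magnitude of $R$ between $\Lambda\log N$ and $\Lambda N^{1-2\zeta}$, we give a problem on which an efficient predictor has risk $R$, while martingale predictors have risk $R+\Omega(\sqrt{R\Lambda\log N})$. Theorem 2 does this with inputs, for every $K\ge2$, and allows approximate martingales of unlimited computational power. Theorem 3 does it without inputs. In that case the optimal predictor is a martingale, so the obstruction is purely computational.

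**Roadmap.** Section 2 discusses the scope of the results and earlier work. Section 3 presents the construction. Sections 4 and 5 state the lower bounds. Proofs are in the appendices.

**Notation.** Logarithms are natural. We write $A\asymp B$ if $A/B$ is bounded above and below by positive constants depending only on $\zeta$. For finitely many labels, $q(y\mid x,D)$ denotes a probability, except in Section 3 and Appendix A, where we use densities with respect to $u$.

## 2 Discussion

**Setting.** Condition (1) is imposed for each next input $x$. It therefore continues to hold if future inputs are fixed, resampled from the data, or chosen adaptively. Theorem 1 involves no statistical model: $P$ is arbitrary, and $q$ need not be stable or close to a martingale.

The two lower bounds have different origins. In Theorem 2, inputs carry information about how other inputs are labeled, and (1) prevents a predictor from using this information at once. In Theorem 3, observations make it feasible to compute something that earlier observations may already have determined.

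**Limitations.** Our predictor depends on the order of the examples, even if $q$ does not. Theorem 3 concerns exact martingales whose probabilities can be evaluated efficiently. It does not cover predictors that can only be sampled, or that satisfy (1) up to a negligible additive error. We also do not determine the price in the special case of few labels and uninformative inputs.

**Accurate martingales with degenerate posteriors.** We make no claim that the resulting martingale posteriors are calibrated. In fact, property (1) and a small loss together do not ensure a reasonable posterior. Below, the distance between two forecasts is the supremum over $x$ of their total variation distance.

**Proposition 2.1.** *For every $K$-bounded $q$ and $\delta\in(0,1]$, there is a predictor $\tilde q$, depending on a random seed, with the following properties.*

1. *For every seed it satisfies P1 and P2. On average over the seed, for all $P$ and $N$,*
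$$
R_N(\tilde q;P)\le(1+\delta)R_N(q;P)+4\Lambda\big(\delta^{-1}\log N+3\big). \tag{2}
$$
2. *For every seed and every $D$ of length $n\ge1$, there is a line segment of forecasts with the following property. If $\tilde q$ generates the labels of any further sequence of inputs, then at every later time its forecast is within expected distance $2/(n+1)$ of the segment.*

This applies even when $q$ is a Bayes predictor whose posterior has width of order $n^{-1/2}$ in many directions.

**Further related work.** Exact c.i.d. rules are known for particular update formulas. Examples are copula recursions (Hahn et al., 2018), Newton's recursion for mixtures (Fortini and Petrone, 2020), and convex combinations with suitable kernels (Berti et al., 2021). Hahn (2015) proposed to derive coherent predictors by backward induction from a large-sample estimator. Agnoletto et al. (2026) build martingale posteriors from recursive least squares.

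Closer to our aim, Nagler and Rügamer (2025) initialize a copula recursion at the output of a pretrained network. This gives a martingale on imputed data, but uses a different rule on observed data. A variational wrapper for predictive resampling appears in arXiv:2612.26240, and Reason et al. (2026) measure the incoherence of existing predictors. We are not aware of an earlier black-box construction that satisfies (1) exactly and preserves risk, or of a lower bound on the cost of doing so.

Our construction uses Bayesian averaging over a growing set of experts, and inequality (6) below is the standard guarantee for that method (Herbster and Warmuth, 1998; Hazan and Seshadhri, 2009; Mourtada and Maillard, 2017). Those algorithms move their forecast when weight is given to a new expert. The new step is to cancel this movement. Examples that carry cryptographic keys are a classical device for separations in learning theory (Blum, 1994; Decatur et al., 1999).

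## 3 Martingale predictors with nearly unchanged risk

### 3.1 General result

Write $q_n(y\mid x)=q(y\mid x,D_{<n})$. An *expert* is a conditional density $e(y\mid x)$ that is never modified after it is created. We maintain a finite list of experts with weights summing to one. Initially the only expert is the constant density $1$. Set

$$
\alpha_n=\frac1{n+1},\qquad \beta_n=\frac1{Kn(n+1)}.
$$

At step $n=1,2,\dots$ we do the following.

1. Let $f_n$ be the weighted mean of the experts. Define $\tilde q(\cdot\mid\cdot,D_{<n})=f_n$.
2. Create two experts,
$$
g_n=\frac{nq_n+1}{n+1},\qquad r_n=\frac{f_n-\beta_ng_n}{1-\beta_n}.
$$
3. Multiply the old weights by $1-\alpha_n$. Add $g_n$ with weight $\alpha_n\beta_n$ and $r_n$ with weight $\alpha_n(1-\beta_n)$.
4. Observe $(x_n,y_n)$, and multiply the weight of each expert $e$ by $e(y_n\mid x_n)/f_n(y_n\mid x_n)$.

The expert $g_n$ is a smoothed copy of the current forecast of $q$. The expert $r_n$ is its counterweight, chosen so that step 3 leaves the mean unchanged. The forecast therefore moves only in step 4, which is Bayes' rule.

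**Theorem 1.** *For every $K$-bounded predictor $q$, the predictor $\tilde q$ is well defined and satisfies:*

- **P1.** *Step $n$ takes $O(n)$ evaluations of $q$ and $O(n^2)$ arithmetic operations.*
- **P2.** *$\tilde q$ is a martingale predictor.*
- **P3.** *For all $P$ and $N$, with $R=R_N(q;P)$,*
$$
R_N(\tilde q;P)\le R+4\sqrt{R\Lambda\log N}+4\Lambda(\log N+3). \tag{3}
$$

*In addition, for all $P$ and $n$,*

$$
\frac1n\sum_{i=n}^{2n-1}\varepsilon_i(\tilde q;P)\le\varepsilon_n(q;P)+\frac{1+\log(4Kn^3)}n. \tag{4}
$$

The proof is in Appendix A. The predictor $\tilde q$ competes with any version of $q$ that is refreshed only occasionally, at a cost of $O(\Lambda)$ per refresh. Refreshing whenever the sample grows by a factor $e^\delta$ costs $O(\delta^{-1}\Lambda\log N)$ in total, and the use of outdated forecasts costs about $\delta R$. Balancing these terms gives (3). The algorithm does not need to know $\delta$, $R$ or $N$.

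**Remark.** If $q_n\le K_n$ for a nondecreasing sequence $K_n$, use $K_n$ in the definition of $\beta_n$. The same proof gives (3) with $K=K_N$.

### 3.2 Examples: density estimation and in-context learning

Suppose a density estimator is bounded by $n^{O(1)}$ and satisfies $\varepsilon_n\le Cn^{-\gamma}$ on some class of distributions, with $0<\gamma<1$. Theorem 1 gives a c.i.d. rule whose cumulative risk on that class is at most $(1+o(1))CN^{1-\gamma}/(1-\gamma)$. Since the construction does not depend on the class, any adaptation of the estimator to smoothness or sparsity is inherited.

Next, let $q$ be a language model whose labels are strings of $L$ tokens from a vocabulary of size $V$. Then $\Lambda=L\log V+\log(N+1)$. By Jensen's inequality, (3) also holds with $\Pi$ in place of $P$. It thus bounds the increase in pretraining loss for every distribution over i.i.d. tasks, and no retraining is needed.

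## 4 A matching lower bound for supervised prediction

This lower bound allows small violations of (1). Given $D$ and a sequence of further inputs, let $D'$ be obtained from $D$ by appending these inputs, with labels generated successively by $q$. Define

$$
\mathrm{Drift}_N(q)=\sup\big\{\mathbb E\,q(y'\mid x',D')-q(y'\mid x',D)\big\}.
$$

The supremum is over $D$, $x'$, $y'$ and the further inputs, subject to $|D'|<N$. Martingale predictors have zero drift.

**Theorem 2.** *Fix a rational $\zeta\in(0,1/2)$. There is $c>0$ such that the following holds for all large $N$, all $K\ge2$, and all integers $1\le a\le N^{1/2-\zeta}$. There are a prior $\Pi$ over distributions with $K$ labels and a predictor $q^*$, computable in time $\mathrm{poly}(N,K)$, with*

$$
R_N(q^*;\Pi)\asymp a^2\Lambda\log N,
$$

*such that every predictor $q$ with $\mathrm{Drift}_N(q)\le N^{-\zeta}/(2K)$ satisfies*

$$
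R_N(q;\Pi)\ge R_N(q^*;\Pi)+c\,a\Lambda\log N. \tag{5}
$$

With $R=R_N(q^*;\Pi)$, we have $a\Lambda\log N\asymp\sqrt{R\Lambda\log N}+\Lambda\log N$. So (5) matches (3). For binary labels, the price is of order $\sqrt R\log N$.

The proof is in Appendices B and C. The inputs fall into order $a\log N$ classes. Each class has a rare *key* example, which reveals all of its labels. Once a key arrives, a good predictor should raise certain probabilities by a factor $e^{\Omega(\Lambda)}$. A martingale can do so only after incurring $\Omega(\Lambda)$ excess loss. It could pay for several keys at once by waiting, but the keys are far enough apart that waiting for the next one also costs $\Omega(\Lambda)$.

## 5 A computational lower bound for density estimation

Now suppose there are no inputs. The Bayes predictor for $\Pi$ minimizes $R_N(\,\cdot\,;\Pi)$ and satisfies (1), so the martingale property has no statistical cost. Among efficient predictors, however, the full cost in (3) reappears.

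Problems are indexed by a security parameter $\lambda$. A predictor is *polytime* if $q(y\mid D)$ can be computed to additive error $2^{-b}$ in time $\mathrm{poly}(\lambda,|D|,b)$. When labels are strings of length $\mathrm{poly}(\lambda)$, the construction of Section 3 preserves this property (Appendix A.1).

**Theorem 3.** *Assume that there are one-way functions secure against polynomial-size circuits. Fix a rational $\zeta\in(0,1/2)$. Let $N=N(\lambda)\to\infty$ be polynomially bounded, and let $1\le a(\lambda)\le N^{1/2-\zeta}$, both integers computable in time $\mathrm{poly}(\lambda)$.*

*There are alphabets with $\Lambda\asymp\lambda$, efficiently samplable priors $\Pi$ over distributions on these alphabets, and a polytime predictor $q^*$ with $R_N(q^*;\Pi)\asymp a^2\Lambda\log N$, such that every polytime martingale predictor $q$ satisfies (5) for all large $\lambda$. The constant $c>0$ depends only on $\zeta$.*

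The proof is in Appendix D. On these problems, every polytime predictor whose loss exceeds that of $q^*$ by $o(\sqrt{R\Lambda\log N})$ must violate (1). A violation can therefore be required for good performance under a computational constraint, even on exchangeable data.

## References

- D. Agnoletto, T. Rigon and D. B. Dunson. Martingale posteriors for flexible regression via recursive least squares. arXiv:2611.14719, 2026.
- M. Battiston and L. Cappello. Bayesian predictive inference beyond martingales. *JMLR* 27, 2026.
- P. Berti, E. Dreassi, L. Pratelli and P. Rigo. A class of models for Bayesian predictive inference. *Bernoulli* 27, 2021.
- P. Berti, L. Pratelli and P. Rigo. Limit theorems for a class of identically distributed random variables. *Ann. Probab.* 32, 2004.
- A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.* 23, 1994.
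- S. Decatur, O. Goldreich and D. Ron. Computational sample complexity. *SIAM J. Comput.* 29, 1999.
- F. Falck, Z. Wang and C. Holmes. Is in-context learning in large language models Bayesian? A martingale perspective. *ICML*, 2024.
- E. Fong, C. Holmes and S. G. Walker. Martingale posterior distributions. *JRSS B* 85, 2023.
- S. Fortini and S. Petrone. Quasi-Bayes properties of a procedure for sequential learning in mixture models. *JRSS B* 82, 2020.
- O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *J. ACM* 33, 1986.
- P. R. Hahn. Model specification via sequential coherence and backward induction. arXiv:1502.06045, 2015.
- P. R. Hahn, R. Martin and S. G. Walker. On recursive Bayesian predictive distributions. *JASA* 113, 2018.
- J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28, 1999.
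- E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.
- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning* 32, 1998.
- D. Mittal, A. Li, T.-C. Yen, D. Guetta and H. Namkoong. Architectural and inferential inductive biases for exchangeable sequence modeling. arXiv:2503.01215, 2025.
- J. Mourtada and O.-A. Maillard. Efficient tracking of a growing number of experts. *ALT*, 2017.
- T. Nagler and D. Rügamer. Uncertainty quantification for prior-data fitted networks using martingale posteriors. Preprint, 2025.
- J. Reason, V. Shirvaikar, M. van der Wilk and C. Holmes. Measuring coherence in predictive models. arXiv:2611.20325, 2026.
- *Variational wrapper for predictive resampling.* arXiv:2612.26240, 2026.

## Appendix A. Proofs of Theorem 1 and Proposition 2.1

### A.1 Properties of the predictor

This subsection holds for any choice of $\alpha_n\in[0,1]$.

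*The predictor is well defined.* We show by induction that every expert present at the start of step $n$ is a conditional density bounded below by $1/n$. This holds for $n=1$. If it holds for $n$, then $f_n\ge1/n$. Since $K\ge1$, we have $1/(n+1)\le g_n\le K$. Therefore

$$
r_n\ge f_n-\beta_ng_n\ge\frac1n-\frac1{n(n+1)}=\frac1{n+1}.
$$

Both new experts integrate to one. Since $\beta_ng_n+(1-\beta_n)r_n=f_n$, the mean after step 3 is still $f_n$. In particular, the weights sum to one after step 4.

*Property P2.* Let $\mu(e)$ be the weights after step 3. They depend only on $D_{<n}$. If the next example is $(x,y)$, then

$$
f_{n+1}=\sum_e\mu(e)\frac{e(y\mid x)}{f_n(y\mid x)}\,e.
$$

Integrating against $f_n(y\mid x)\,u(dy)$ gives $\sum_e\mu(e)e=f_n$, which is (1).

*Property P1.* After step 3 there are $2n+1$ experts. Store each as a linear combination of $1,q_1,\dots,q_n$. Evaluating all of them at one point takes $n$ calls to $q$ and $O(n^2)$ operations.

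Polynomial precision suffices. The $\ell_1$ norms of the coefficient vectors are at most $\prod_t(1+\beta_t)/(1-\beta_t)=O(1)$, and all denominators in step $n$ are at least $1/(n+1)$. A step therefore amplifies small errors by at most a factor $\mathrm{poly}(n,K)$. Working with $b+O(n\log(K(n+1)))$ bits gives $f_n$ to accuracy $2^{-b}$.

### A.2 Analysis of the risk

Let $t\le t'$. After step $t'$, the weight of $g_t$ is

$$
\alpha_t\beta_t\prod_{i=t+1}^{t'}(1-\alpha_i)\prod_{i=t}^{t'}\frac{g_t(y_i\mid x_i)}{f_i(y_i\mid x_i)}.
$$

This weight is at most one, and $\prod_{i=t+1}^{t'}(1-\alpha_i)=(t+1)/(t'+1)$. Hence, for every data sequence,

$$
\sum_{i=t}^{t'}\log\frac{g_t(y_i\mid x_i)}{f_i(y_i\mid x_i)}\le\log\big(Kt(t+1)(t'+1)\big). \tag{6}
$$

Let $\rho_t=\mathbb E\,\mathrm{KL}(P(\cdot\mid x_t)\,\|\,g_t(\cdot\mid x_t))$. Since $g_t\ge\frac t{t+1}q_t$,

$$
\rho_t\le\varepsilon_t(q;P)+\log(1+1/t). \tag{7}
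$$

The examples from time $t$ onward are independent of $g_t$. Taking expectations in (6) gives

$$
\sum_{i=t}^{t'}\varepsilon_i(\tilde q;P)\le(t'-t+1)\rho_t+\log\big(Kt(t+1)(t'+1)\big). \tag{8}
$$

The choice $t=n$, $t'=2n-1$ proves (4).

To prove (3), assume $R<\infty$ and $N\ge2$; for $N=1$ it follows from (4). Fix $\delta\in(0,1]$, draw $U$ uniformly from $[0,1)$, and let $\sigma_j=e^{\delta(j+U)}$ for $j\ge0$. Call $1$ and the integers $\lceil\sigma_j\rceil$ *checkpoints*. They divide $\{1,\dots,N\}$ into at most $\delta^{-1}\log N+2$ blocks $I$, each beginning at a checkpoint $t(I)$. Summing (8) over the blocks,

$$
R_N(\tilde q;P)\le\sum_I|I|\,\rho_{t(I)}+3\Lambda(\delta^{-1}\log N+2). \tag{9}
$$

Let $\rho_*=\min_{t\le N}\rho_t\ge0$ and $d_t=\rho_t-\rho_*$. All the $g_t$ with $t\le N$ lie between $1/(N+1)$ and $K$, so $0\le d_t\le\Lambda$.

The first block has length at most $2$, and $\lceil\sigma_{j+1}\rceil-\lceil\sigma_j\rceil\le(e^\delta-1)\sigma_j+1$. The points $\sigma_j$ have intensity $d\sigma/(\delta\sigma)$ on $[1,\infty)$. It follows that

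$$
\begin{aligned}
\mathbb E_U\sum_I|I|\,d_{t(I)}
&\le\frac{e^\delta-1}{\delta}\int_1^Nd_{\lceil\sigma\rceil}\,d\sigma+\Lambda(\delta^{-1}\log N+3)\\
&\le(1+\delta)\sum_{t=1}^Nd_t+\Lambda(\delta^{-1}\log N+3).
\end{aligned}
$$

Add $N\rho_*$ to both sides. By (7), $\sum_{t\le N}\rho_t\le R+\Lambda$. Substituting in (9) yields

$$
R_N(\tilde q;P)\le(1+\delta)R+4\delta^{-1}\Lambda\log N+11\Lambda,
$$

which implies (2) for every $\delta\in(0,1]$.

If $R\ge4\Lambda\log N$, take $\delta=2\sqrt{\Lambda\log N/R}$. Otherwise take $\delta=1$ and use $R\le2\sqrt{R\Lambda\log N}$. Either choice gives (3). ∎

### A.3 Proof of Proposition 2.1

Use $U$ as the seed. Set $\alpha_n=1$ at checkpoints and $\alpha_n=0$ elsewhere. Appendix A.1 gives P1 and P2. On a block beginning at $t$, the weight of $g_t$ starts at $\beta_t$ and changes only by Bayes' rule. Thus (6) holds on each block, and the proof of (2) applies after averaging over $U$.

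Within this block the only experts of positive weight are $g_t$ and $r_t$. So the forecasts, up to and including the one at the next checkpoint, have the form $f_i=\omega_ig_t+(1-\omega_i)r_t$. Take the segment associated with the block containing $n$.

Consider a later block, beginning at $t>n$. Under labels generated by $\tilde q$, the weight $\omega_i$ is a nonnegative martingale started at $\beta_t$. The distance from $f_i$ to $f_t$ is at most $|\omega_i-\beta_t|$, whose expectation is at most $2\beta_t$. Summing over later blocks bounds the expected distance to the segment by $2\sum_{t>n}\beta_t\le2/(n+1)$. ∎

## Appendix B. Auxiliary lemmas for the lower bounds

### B.1 The cost of raising a probability

Fix $D$ and a sequence of further inputs. For a sequence $\gamma$ of labels of these inputs, let $q(\gamma\mid D)$ be the probability that $q$ generates it, and let $D\circ\gamma$ be the extended data. The next lemma is a case of the Gibbs variational principle.

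**Lemma B.1.** *Fix $(x',y')$, and let $\bar q=\sum_\gamma q(\gamma\mid D)\,q(y'\mid x',D\circ\gamma)$. For every distribution $\pi$ of $\gamma$ with $\mathrm{KL}(\pi\,\|\,q(\cdot\mid D))<\infty$,*

$$
\mathbb E_\pi\log q(y'\mid x',D\circ\gamma)\le\log\bar q+\mathrm{KL}\big(\pi\,\|\,q(\cdot\mid D)\big).
$$

*Proof.* By Jensen's inequality,

$$
\mathbb E_\pi\log\frac{q(\gamma\mid D)\,q(y'\mid x',D\circ\gamma)}{\pi(\gamma)}\le\log\bar q.\qquad∎
$$

For a martingale predictor, $\bar q=q(y'\mid x',D)$.

### B.2 The schedule of keys

For each integer $\ell$ with $N^{1-\zeta/2}\le2^\ell\le N/4$, create $a$ classes. The total number of classes is $J\asymp a\log N$. For a class $j$ at scale $\ell$, set

$$
h_j=2^{-\ell},\qquad p_j=12ah_j,\qquad m_j=\lceil1/p_j\rceil.
$$

Since $a\le N^{1/2-\zeta}$,

$$
\sum_j(h_j+p_j)=O(N^{-3\zeta/2}). \tag{10}
$$

In both constructions, each example independently receives a *type*: key of class $j$, probe of class $j$, or blank. A key of class $j$ has probability $h_j$.

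Let $\tau_j$ be the time of the first key of class $j$, and let $T=(\tau_j)_j$. The class is *open* after time $\tau_j$. Given $T$, the types remain independent. At a time not in $T$, the type has its original law conditioned on not being a key of an unopened class.

Call $j$ *isolated* if $\tau_j+m_j\le N$ and no first key arrives in $(\tau_j,\tau_j+m_j]$. The intervals $[\tau_j,\tau_j+m_j]$ of isolated classes are disjoint.

**Lemma B.2.** *For large $N$, each class is isolated with probability at least $1/10$.*

*Proof.* Let $j$ have scale $\ell$. The probability that $2^\ell<\tau_j\le2^{\ell+1}$ tends to $e^{-1}-e^{-2}>1/5$, uniformly in $j$. Condition on $\tau_j=t$ in this range. Since $m_j\le2/p_j=2^\ell/(6a)$, we have $t+m_j\le N$.

For $s>t$ and $j'\ne j$, the conditional probability that $\tau_{j'}=s$ is at most $h_{j'}(1-h_{j'})^{t-1}\le h_{j'}\exp(-2^\ell h_{j'})$. The sum over $j'$ is at most

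$$
a2^{-\ell}\sum_{i\in\mathbb Z}2^ie^{-2^i}\le3a2^{-\ell}.
$$

A union bound over the $m_j$ values of $s$ gives at most $1/2$. ∎

## Appendix C. Proof of Theorem 2

### C.1 The distribution

Let $\kappa=1/\lceil N^\zeta\rceil$ and $M=(K-1)/\kappa$. Then $\log M\asymp\Lambda$, and the assumption on $q$ gives $\mathrm{Drift}_N(q)\le1/M$.

The labels are $0,\dots,K-1$. Define $\psi$ on $\mathbb Z_M$ by $\psi(v)=v$ for $1\le v\le K-1$, and $\psi(v)=0$ otherwise. Let $\nu$ be the law of $\psi(v)$ for uniform $v$. It gives mass $1/M$ to each nonzero label, and its entropy lies between $\kappa\log M$ and $\kappa(\log M+1)$.

The prior draws independent uniform tables $S_j:\{1,\dots,NM\}\to\mathbb Z_M$. Given the tables, an example is:

- with probability $h_j$, a key of class $j$, with input $(j,S_j)$ and label $0$;
- with probability $p_j/\kappa$, a probe of class $j$, with input $(j,w,v)$ for independent uniform $w,v$, and label $\psi(v+S_j(w))$;
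- otherwise a blank input with label $0$.

By (10), this is a valid distribution for large $N$.

Let $q^*$ be the conditional law of $y_i$ given $x_i$ and $D_{<i}$. It is computable in time $\mathrm{poly}(N,K)$, because each table entry is conditionally uniform on the values consistent with the data. It predicts perfectly except on probes of unopened classes.

Call such a probe *fresh* if its pair $(j,w)$ has not occurred before. This has conditional probability at least $1-1/M\ge1/2$. On a fresh probe, $q^*$ predicts $\nu$. Given the past, the label of any probe has law $\nu$, so its expected loss under $q^*$ is at most the entropy of $\nu$.

Among the first $N$ examples, the expected number of class-$j$ probes preceding $\tau_j$ is

$$
\frac{p_j}{\kappa}\sum_{i=1}^N(1-h_j)^{i-1}\asymp\frac a\kappa.
$$

Labels are deterministic given the tables and the input, so risk equals expected loss. Therefore $R_N(q^*;\Pi)\asymp Ja\log M\asymp a^2\Lambda\log N$.

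Define $\xi_i=\mathrm{KL}(q^*(\cdot\mid x_i,D_{<i})\,\|\,q(\cdot\mid x_i,D_{<i}))\ge0$. The excess risk is

$$
X:=R_N(q;\Pi)-R_N(q^*;\Pi)=\mathbb E\sum_{i=1}^N\xi_i.
$$

We may assume that it is finite.

### C.2 Probabilities before a key arrives

A *test point* of class $j$ is a probe $(x',y')$, with $x'=(j,w',v')$, conditioned on $y'\ne0$. It is drawn independently of the data given the tables. Equivalently, $w'$ and $y'\ne0$ are independent and uniform, and $v'=y'-S_j(w')$. On the event $\tau_j\ge i$, define

$$
H_{ij}=\mathbb E\big[\log\big(1+Mq(y'\mid x',D_{<i})\big)\,\big|\,D_{<i}\big]\ge0.
$$

This measures how far $q$ has raised the relevant probabilities in advance. We bound it in terms of

$$
\xi_{ij}=\mathbb E\big[\xi_i\,\mathbf 1\{\text{example $i$ is a class-$j$ probe}\}\,\big|\,D_{<i}\big].
$$

Let $\varphi(s)=s-1-\log s\ge0$. We have $\log(1+s)\le2+\varphi(s)$, since the difference is at least $(1+s)-2\log(1+s)>0$. Moreover, for any distribution $\mu$ on the labels,

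$$
\mathrm{KL}(\nu\|\mu)=\sum_y\nu(y)\,\varphi\Big(\frac{\mu(y)}{\nu(y)}\Big)\ge\frac{\kappa}{K-1}\sum_{y\ne0}\varphi(M\mu(y)).
$$

If the test point is fresh, then given $D_{<i}$ and $w'$, the variables $v'$ and $y'$ are independent and uniform. Class-$j$ probes have probability $p_j/\kappa$. Thus fresh test points contribute at most $2+\xi_{ij}/p_j$ to $H_{ij}$. The other test points contribute at most $\log(1+M)/M\le1$.

Example $i$ is a key of class $j$ with probability $h_j$, independently of the past. Since $h_j/p_j\le1$,

$$
\mathbb E\sum_{j:\tau_j\le N}H_{\tau_j,j}
\le\sum_j\sum_{i\le N}h_j\,\mathbb E\Big[\mathbf 1\{\tau_j\ge i\}\Big(3+\frac{\xi_{ij}}{p_j}\Big)\Big]
\le3J+X. \tag{11}
$$

### C.3 The loss after an isolated key

Condition on $T$. Types are independent of the tables, so this does not change the conditional laws used to define $q^*$ and $H_{ij}$.

Fix an isolated class $j$, put $t=\tau_j$, and take a test point of class $j$. For $t<i\le t+m_j$, define

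$$
L_i=-\mathbb E[\log q(y'\mid x',D_{<i})\mid T]\ge0,\qquad B_j=\mathbb E\Big[\sum_{s=t}^{t+m_j}\xi_s\,\Big|\,T\Big].
$$

Condition further on $D_{<t}$, on the inputs $x_t,\dots,x_{i-1}$, and on the test point. The input $x_t$ reveals $S_j$. Neither the later inputs nor the test point reveal anything more about the tables. The labels $y_t,\dots,y_{i-1}$ therefore have the law generated by $q^*$.

Apply Lemma B.1 to this law. By the chain rule, the expected divergence term is at most $B_j$. By the drift assumption, $\bar q\le q(y'\mid x',D_{<t})+1/M$. We obtain

$$
L_i\ge\log M-\mathbb E[H_{tj}\mid T]-B_j. \tag{12}
$$

On the other hand, given $T$, example $i$ is a class-$j$ probe with nonzero label with probability at least $p_j$. This event is independent of $D_{<i}$ and the tables. On it, the example is distributed as the test point. Also $\xi_i=-\log q(y_i\mid x_i,D_{<i})$, because $q^*$ knows the label. Hence $\mathbb E[\xi_i\mid T]\ge p_jL_i$.

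Since $m_jp_j\ge1$, this gives $B_j\ge\min_iL_i$. Combining with (12),

$$
2B_j+\mathbb E[H_{tj}\mid T]\ge\log M.
$$

Sum over isolated classes, whose intervals are disjoint, and average over $T$. Lemma B.2 and (11) give

$$
3X+3J\ge\frac J{10}\log M.
$$

For large $N$, it follows that $X\ge J\log M/60\asymp a\Lambda\log N$. ∎

## Appendix D. Proof of Theorem 3

### D.1 The distribution

We use the following consequence of Håstad et al. (1999) and Goldreich et al. (1986). Under our assumption, there are polynomial-time functions

$$
F_k:\{0,1\}^\lambda\to\{0,1\}^{40\lambda},\qquad k\in\{0,1\}^\lambda,
$$

such that every polynomial-size oracle circuit distinguishes $F_k$, for uniform $k$, from a random function with only negligible advantage.

The prior draws independent uniform strings $k_j$. An observation $y$ is:

- with probability $h_j$, the key $(j,k_j)$;
- with probability $p_j$, a probe $(j,w,F_{k_j}(w))$, with $w$ uniform;
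- otherwise blank.

The alphabet has size $K=1+J2^\lambda+J2^{41\lambda}$. Thus $\Lambda\asymp\lambda$, while $\log N=o(\lambda)$.

The predictor $q^*$ uses the true probabilities of the types. For unopened classes it predicts uniform contents. For open classes it predicts the law determined by their first key. Relative to the true distribution, it loses $\lambda\log2$ on each first key and $40\lambda\log2$ on each probe of an unopened class. Each class has $p_j\sum_{i\le N}(1-h_j)^{i-1}\asymp a$ such probes in expectation. Hence $R_N(q^*;\Pi)\asymp Ja\lambda\asymp a^2\Lambda\log N$.

We will use the following replacement principle.

$(\ast)$ *Fix the types of at most $N+1$ observations, and a set of classes whose keys do not occur among them. Replace the values $F_{k_j}(w)$ in the probes of these classes by independent uniform strings. This changes the expectation of a given polynomially bounded, polynomial-time statistic by a negligible amount, uniformly over the types and the set of classes.*

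To see this, replace the functions by random functions one class at a time, giving the worst choice of types and classes to the distinguisher as advice. The arguments $w$ are distinct except with probability at most $(N+1)^22^{-\lambda}$.

### D.2 Decomposition of the excess risk

Let $q$ be a polytime martingale predictor. We first make its losses bounded. Replace its joint law $q(y_1,\dots,y_n)$ by

$$
\tfrac12q(y_1,\dots,y_n)+\tfrac12K^{-n}.
$$

In terms of joint laws, (1) reads $\sum_yq(D\circ y\circ y')=q(D\circ y')$. This condition is linear, so the new predictor is also a martingale. Its risk is larger by at most $\log2$. Up to time $N$, its joint and conditional probabilities are at least $K^{-N}/2$. Its losses are therefore polynomially bounded, and computable in polynomial time to negligible error. We call the new predictor $q$ as well, and bound

$$
X=R_N(q;\Pi)-R_N(q^*;\Pi)=\mathbb E\sum_{i=1}^N\log\frac{q^*(y_i\mid D_{<i})}{q(y_i\mid D_{<i})}. \tag{13}
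$$

Condition on $T$. For $\tau_j\le N$, *segment $j$* consists of the times $i\le N$ from $\tau_j$ up to, but excluding, the next first key. Let $\mathbb E_j$ denote expectation given $T$, after the replacement in $(\ast)$ has been made for all classes $j'$ with $\tau_{j'}>\tau_j$.

By $(\ast)$, we may evaluate the terms of (13) in segment $j$ under $\mathbb E_j$. For the times before the earliest key, we make the replacement for all classes. The total error is $o(1)$.

Let $\eta_i=\sum_{j:\tau_j\ge i}h_j$. By (10), $\eta_i\le1/2$. Also $\mathbb E\sum_{i\le N}\eta_i\le J$, since this is the expected number of first keys up to time $N$.

Consider a time $i$ not in $T$. After the replacement, the law $\pi_i$ of $y_i$ given $D_{<i}$ is $q^*(\cdot\mid D_{<i})$ conditioned on not producing a first key. On its support, $q^*=(1-\eta_i)\pi_i$. The conditional expectation of the $i$th term of (13) is therefore

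$$
\mathrm{KL}\big(\pi_i\,\|\,q(\cdot\mid D_{<i})\big)+\log(1-\eta_i)\ \ge\ \mathrm{KL}\big(\pi_i\,\|\,q(\cdot\mid D_{<i})\big)-2\eta_i.
$$

At time $i=\tau_j$, let $\pi_i$ be the point mass at $(j,k_j)$. The term of (13) then equals

$$
\mathrm{KL}\big(\pi_i\,\|\,q(\cdot\mid D_{<i})\big)-\lambda\log2-\log(1/h_j).
$$

Define

$$
B_j=\mathbb E_j\sum_{i\in\text{segment }j}\mathrm{KL}\big(\pi_i\,\|\,q(\cdot\mid D_{<i})\big)\ge0.
$$

Dropping the nonnegative divergences before the earliest key, we obtain

$$
X\ge\mathbb E\sum_{j:\tau_j\le N}B_j-J(\lambda\log2+\log N+2)-o(1). \tag{14}
$$

### D.3 The loss after an isolated key

Fix an isolated class $j$ and put $t=\tau_j$. Let $y'=(j,w',F_{k_j}(w'))$ for an independent uniform $w'$, and define

$$
L_i=-\mathbb E_j\log q(y'\mid D_{<i}).
$$

The key of class $j$ does not occur in $(D_{<t},y')$. By $(\ast)$, replacing the probes of class $j$ as well changes $L_t$ by $o(1)$. After this replacement, $y'$ is independent of $D_{<t}$ and uniform on $2^{41\lambda}$ symbols. Cross-entropy is at least entropy, so

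$$
L_t\ge41\lambda\log2-o(1).
$$

Now let $t<i\le t+m_j$. Under $\mathbb E_j$, given $D_{<t}$, $k_j$ and $y'$, the observations $y_t,\dots,y_{i-1}$ have successive laws $\pi_t,\dots,\pi_{i-1}$. Apply Lemma B.1, with $\bar q=q(y'\mid D_{<t})$. The chain rule gives

$$
L_i\ge L_t-B_j\ge41\lambda\log2-B_j-o(1). \tag{15}
$$

Let $p'=p_j/(1-\eta_i)\ge p_j$ be the probability of a class-$j$ probe under $\pi_i$. It is constant over $t<i\le t+m_j$. Each valid probe has mass $p'2^{-\lambda}$, so these probes contribute $p'(L_i-\lambda\log2+\log p')$ to the expected divergence at time $i$. By the log-sum inequality, the remaining symbols contribute at least $(1-p')\log(1-p')\ge-p'$. Using (15) and $p'\ge1/N$,

$$
\mathbb E_j\,\mathrm{KL}\big(\pi_i\,\|\,q(\cdot\mid D_{<i})\big)\ge p'\big(40\lambda\log2-B_j-\log(eN)-o(1)\big).
$$

If the expression in parentheses is positive, summing over the $m_j$ values of $i$ shows that $B_j$ is at least this expression, because $m_jp'\ge1$. If it is not positive, the same conclusion follows from $B_j\ge0$. In both cases,

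$$
B_j\ge20\lambda\log2-\tfrac12\log(eN)-o(1).
$$

By Lemma B.2, the expected number of isolated classes is at least $J/10$. Substituting in (14),

$$
X\ge J\big(\lambda\log2-O(\log N)\big).
$$

Since $\log N=o(\lambda)$, the right side is of order $a\Lambda\log N$. The initial modification of $q$ cost at most $\log2$, so (5) holds for the original predictor. ∎
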